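\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Nonexistence of Approximate Equilibria in Weighted Congestion Games:\\ A Simpler Proof and a Nearly Linear Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $\alpha$-approximate pure Nash equilibria ($\alpha$-PNE) of weighted congestion games whose costs are polynomials of degree at most $d$ with nonnegative coefficients. Such games always have $d$-PNE. Christodoulou, Gairing, Giannakopoulos, Po\c{c}as and Waldmann proved that $\alpha$-PNE can fail to exist for $\alpha=\Omega(\sqrt d/\ln d)$. We give a short proof of the stronger bound $(1-o(1))\,d/\ln d$, which is optimal up to a logarithmic factor. Our games are played on a tree, use only costs of the form $ax^d$, and are verified by two one-line estimates. Trees of depth one, with the costs of Christodoulou et al., recover their exact bound for every $d\ge2$.

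We also replace their circuit-based hardness proof by a direct reduction from \textsc{3-Sat}. For fixed $d$ and fixed $\alpha$ below either nonexistence bound, it shows that deciding whether an $\alpha$-PNE exists is NP-hard.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a \emph{weighted congestion game}, each player selects a set of resources and pays for each of them a price that increases with the total weight of its users. These games are a basic model of selfish routing and load balancing, yet they need not have a pure Nash equilibrium. One therefore looks for an \emph{$\alpha$-approximate} equilibrium ($\alpha$-PNE), an outcome in which no player can reduce her cost by a factor greater than $\alpha$ on her own. For polynomial costs of degree $d$, which values of $\alpha$ guarantee that such an outcome exists? And below those values, can we recognize the games that have one?

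\subsection{Related Work}

Exact equilibria exist when all weights are equal~\cite{Ros73} and when costs are affine~\cite{FKS05}, but may fail to exist already for quadratic costs~\cite{GMV05}. Dunkel and Schulz~\cite{DS08} turned a small game without equilibria into a proof that deciding existence is NP-hard for step costs.

For polynomial costs of degree $d$, the factor known to guarantee existence was reduced from $d!$~\cite{CFGS15} to $d+1$~\cite{HKS14}, and then to $d$ by Caragiannis and Fanelli~\cite{CF19}. In the other direction, Hansknecht, Klimm and Skopalik~\cite{HKS14} found two-player games that rule out factors up to about $1.153$.

The work closest to ours is that of Christodoulou, Gairing, Giannakopoulos, Po\c{c}as and Waldmann~\cite{CGGPW}. Their main theorem rules out all factors below an explicit quantity $\alpha(d)$, which is at least $\sqrt d/(2\ln d)$ for large $d$. The game has one heavy player and many light ones. Its analysis tunes four interdependent parameters, involving fractional powers of $d$ with exponents that depend on $\ln d/\ln\ln d$, and ends with a separate limit lemma. They derive NP-hardness in the same range by attaching the game to a circuit gadget inspired by Skopalik and V\"ocking~\cite{SV08}, and they ask whether the gap between $\sqrt d/\ln d$ and $d$ can be narrowed. We know of no later improvement or simplification.

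\subsection{Our Results and Techniques}

In Section~\ref{sec:nonexistence} we rule out all factors below a quantity $\gamma(d)\ge(1-o(1))\,d/\ln d$ (Theorem~\ref{th:main}). The game of~\cite{CGGPW} can be seen as a star, with the heavy player at its centre. We replace the star by a deep tree, in which the leaves want to disagree with the root and every other player wants to agree with her children. These wishes are plainly incompatible.

Depth is what removes the calculations. Informally, a leaf responds to the root only if her own resource is cheaper than the root's by a factor $\alpha$. In a star, the root then needs about $\alpha^2$ leaves to be moved in return, which causes the square root and forces a careful balance of parameters. In a tree the drop in cost is spread over many levels, so about $\alpha$ children per player suffice. The leaves become negligible in both weight and cost, and nothing is left to balance. The price is a much larger number of players.

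To cover the main theorem of~\cite{CGGPW} in full, we also read off the exact quantity $\alpha(d)$ from trees of depth one, for every $d\ge2$, and bound it in a few lines (Theorem~\ref{th:star}).

In Section~\ref{sec:hardness} we show that, for fixed $d$ and $\alpha$, any one game of degree $d$ without an $\alpha$-PNE makes the existence problem NP-hard (Theorem~\ref{th:hardness}). This statement is due to~\cite{CGGPW}. Our proof places a copy of the game on each clause of a formula. It needs no circuit gadget, no rescaling of the game, and no existence theorem for $d$-PNE. We do not revisit the results of~\cite{CGGPW} on general cost functions or on equilibria with side constraints.

Several ingredients are borrowed. The paired resources and the two-case comparison in Lemma~\ref{lem:tree} extend the argument of~\cite{CGGPW} for the star. Trees with weights and costs scaled from level to level are familiar from lower bounds on the price of anarchy, for example in~\cite{BGR14}. Building a reduction around a game without equilibria goes back at least to~\cite{DS08}, and our exit strategies play the role of the dummy strategies of~\cite{CGGPW}.

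\section{Model and Notation}\label{sec:model}

A \emph{weighted congestion game} has finitely many players and resources. Player $i$ has a weight $w_i>0$ and a finite nonempty family of \emph{strategies}, each a set of resources. Resource $e$ has a nonnegative, nondecreasing cost function $c_e$. In a profile $\mathbf s$, the \emph{load} $x_e(\mathbf s)$ is the total weight of the players using $e$, and player $i$ pays $C_i(\mathbf s)=\sum_{e\in s_i}c_e(x_e(\mathbf s))$. The game has \emph{degree $d$} if every $c_e$ is a polynomial of degree at most $d$ with nonnegative coefficients.

For $\alpha\ge1$, a move of player $i$ to $s_i'$ is \emph{$\alpha$-improving} if $C_i(\mathbf s)>\alpha\, C_i(s_i',\mathbf s_{-i})$. A profile with no such move is an \emph{$\alpha$-PNE}, and a $1$-PNE is called \emph{exact}.

\paragraph*{Computational Complexity}
Input games have rational weights and coefficients, and their strategies are listed explicitly. The numbers $d$ and $\alpha$ are fixed and are not part of the input. As in~\cite{CGGPW}, $\alpha$ is \emph{polynomial-time computable} if one can test in polynomial time whether a given rational exceeds it. Every rational $\alpha$ qualifies.

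\section{The Nonexistence Gadget}\label{sec:nonexistence}

Take integers $n,L\ge1$, a real $w>0$ and cost functions $c_0,\dots,c_L$, and write $\theta=nw$. The players of the \emph{tree game} are the vertices of the complete $n$-ary tree of depth $L$ with root $r$. A player $v$ at depth $j$ has weight $w^j$ and owns two resources $v^+$ and $v^-$, both with cost function $c_j$. She chooses a sign $\sigma\in\{+,-\}$, and then uses
\[
\{v^\sigma,r^\sigma\}\quad\text{if $v$ is a leaf},
\qquad
\{v^\sigma\}\cup\{u^{-\sigma}: u\text{ is a child of }v\}\quad\text{otherwise.}
\]
The leaves have total weight $\theta^L$. The resources of the root are available only to the root and the leaves, and those of any other player only to her and her parent. So the load of a resource owned at depth $j$ is at most $m_j$, where
\[
m_0=1+\theta^L,\qquad m_j=w^{j-1}+w^j\quad(1\le j\le L).
\]

\begin{lemma}\label{lem:tree}
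The tree game has no $\alpha$-PNE if
\begin{align}
c_L(w^L)+c_0(1+w^L)&>\alpha\,\bigl[c_L(m_L)+c_0(\theta^L)\bigr],\label{eq:leaf}\\
c_j(w^j)+n\,c_{j+1}(m_{j+1})&>\alpha\,\bigl[c_j(m_j)+n\,c_{j+1}(w^j)\bigr]\qquad\text{for all }0\le j<L.\label{eq:inner}
\end{align}
\end{lemma}

\begin{proof}
Suppose there is an $\alpha$-PNE. Reversing all signs preserves the players' costs, so we may assume that the root plays $+$. We show, from the leaves upwards, that every player $v$ plays $-$. For $v=r$ this is a contradiction.

\emph{\underline{Case 1:} $v$ is a leaf.} If she plays $+$, she shares $r^+$ with the root and pays at least the left side of~\eqref{eq:leaf}. Only leaves can be on $r^-$, so after a switch she would pay at most the bracket in~\eqref{eq:leaf}. Hence she plays $-$.

\emph{\underline{Case 2:} $v$ has depth $j<L$ and all her children play $-$.} If she plays $+$, she shares $u^-$ with each child $u$ and pays at least the left side of~\eqref{eq:inner}. After a switch she would be alone on each $u^+$ and would pay at most the bracket in~\eqref{eq:inner}. Hence she plays $-$.
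\end{proof}

\begin{theorem}\label{th:main}
For an integer $d\ge2$, let
\[
\gamma(d)=\sup_{n\in\{1,2,\dots\}}\ \frac{1}{\frac1n+\left(1+\frac1n\right)^{-d}}.
\]
For every $1\le\alpha<\gamma(d)$ there is a weighted congestion game with no $\alpha$-PNE in which all costs have the form $a_ex^d$ with $a_e>0$. Moreover, $\gamma(d)\ge(1-o(1))\,d/\ln d$ as $d\to\infty$.
\end{theorem}

The gain is visible in small degrees too. Taking $n=4,3,3,21$ for $d=2,3,4,100$ shows that $\gamma(d)$ exceeds $1.12$, $1.32$, $1.53$ and $17$, respectively. The values reported in~\cite{CGGPW} are about $1.054$, $1.107$, $1.153$ and $2.50$.

\begin{proof}
Choose $n$ with $\frac1n+(1+\frac1n)^{-d}<\frac1\alpha$. Then choose $\theta<1$ close enough to $1$, put $w=\theta/n$, and choose $L$ large enough that
\begin{equation}\label{eq:choice}
\frac1{n\theta}+(1+w)^{-d}<\frac1\alpha
\qquad\text{and}\qquad
2\theta^L<\frac{2^{-d}}{\alpha}.
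\end{equation}
We apply Lemma~\ref{lem:tree} with
\[
c_j(x)=\theta^j\,(x/m_j)^d\qquad(0\le j\le L).
\]
In~\eqref{eq:leaf}, since $1\le m_0\le2$, the left side is at least $2^{-d}$ and the bracket is at most $2\theta^L$. In~\eqref{eq:inner}, the left side is at least $n\theta^{j+1}$ and the bracket equals $\theta^j+n\theta^{j+1}(1+w)^{-d}$. Both conditions thus follow from~\eqref{eq:choice}.

For the asymptotics take $n=\lfloor d/\ln d\rfloor-1$. Then $(1+\frac1n)^{-d}=(1-\frac1{n+1})^d\le e^{-d/(n+1)}\le\frac1d$, so $\gamma(d)\ge(\frac1n+\frac1d)^{-1}\sim d/\ln d$.
\end{proof}

Theorem~\ref{th:main} already gives games with no $\frac{\sqrt d}{2\ln d}$-PNE for all large $d$. The main theorem of~\cite{CGGPW} also specifies an exact bound for each $d$, which is the case $L=1$ of Lemma~\ref{lem:tree}.

\begin{theorem}[{\cite[Theorem~1]{CGGPW}}]\label{th:star}
For an integer $d\ge2$, let
\[
\alpha(d)=\sup\ \min\left\{\frac{1+n\beta(1+w)^d}{(1+nw)^k+n\beta},\ \frac{(1+w)^k+\beta w^d}{(nw)^k+\beta(1+w)^d}\right\},
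\]
where the supremum is over integers $n\ge1$ and $1\le k\le d$ and reals $w,\beta\in(0,1]$.\footnote{The values $w=0$ and $\beta=0$, also allowed in~\cite{CGGPW}, make the first ratio at most $1$ and so rule out no $\alpha\geq1$.} For every $1\le\alpha<\alpha(d)$ there is a game of degree $d$ with no $\alpha$-PNE. Moreover, $\alpha(d)\ge\frac{\sqrt d}{2\ln d}$ for large $d$.
\end{theorem}

\begin{proof}
For $L=1$, $c_0(x)=x^k$ and $c_1(x)=\beta x^d$, conditions~\eqref{eq:inner} and~\eqref{eq:leaf} say exactly that the two ratios exceed $\alpha$.

For the last claim, let $d$ be large, put $t=\sqrt d/\ln d$, and take
\[
w=\frac{\ln d}{d},\qquad k=\lfloor\ln d\rfloor,\qquad n=\lfloor t^2\rfloor,\qquad \beta=\frac{\sqrt e}{t\,(1+w)^d}.
\]
Since $nw\le1/k$, we have $(1+nw)^k\le e$ and $(nw)^k\le k^{-k}=o(1/d)$. Since $(1+w)^d\ge e^{dw/2}=\sqrt d$, we have $n\beta=o(1)$. The two ratios are therefore at least $\frac{n\sqrt e/t}{e+o(1)}$ and $\frac1{o(1/d)+\sqrt e/t}$. Both are asymptotic to $t/\sqrt e$, and $\sqrt e<2$.
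\end{proof}

\section{Hardness of Existence}\label{sec:hardness}

We now give each clause of a formula its own copy of a game without $\alpha$-PNE. The players of a copy will be able to leave it cheaply exactly when their clause is satisfied. The only outside facts we use are that, for CNF formulas with at most three literals per clause, satisfiability is NP-hard~\cite{Cook71} and counting satisfying assignments is \#P-hard~\cite{Val79}.

\begin{theorem}\label{th:hardness}
Fix an integer $d\ge2$ and a real $\alpha\ge1$ such that some game of degree $d$ has no $\alpha$-PNE. From a 3-CNF formula $\varphi$ one can construct, in polynomial time, a game of degree $d$ whose $\alpha$-PNE are all exact and are in bijection with the satisfying assignments of $\varphi$.
\end{theorem}

\begin{proof}
Let $\mathcal G$ be a game of degree $d$ with no $\alpha$-PNE. This property is witnessed by finitely many strict inequalities, one per profile, so it survives small perturbations. We may therefore assume that all data of $\mathcal G$ are rational, and that all its strategies contain a common resource of small constant cost $p>0$. Let $W$ be the total weight in $\mathcal G$ and let $q=\sum_e c_e(W)$. Fix positive rationals $\varepsilon$ and $M$ with $3\varepsilon W<p/\alpha$ and $\varepsilon M>\alpha q$. None of this depends on $\varphi$.

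Take a disjoint copy $\mathcal G_K$ of $\mathcal G$ for each clause $K$, and let $P$ be the set of players of all copies. For each $i\in P$ and each literal $\ell$, add a resource $e_{i,\ell}$ with cost $\varepsilon x$. Complete the game as follows.
\begin{itemize}
\item Each variable $y$ becomes a player of weight $M$. She chooses a truth value for $y$ and uses $\{e_{i,\ell}:i\in P\}$, where $\ell\in\{y,\neg y\}$ is the literal that she makes \emph{false}.
\item Each player $i$ of $\mathcal G_K$ keeps her original strategies. For each assignment $\tau$ to the variables of $K$ that satisfies $K$, she also gets the \emph{exit} $\{e_{i,\ell}:\tau\text{ makes }\ell\text{ true}\}$.
\end{itemize}
The construction takes polynomial time. In any profile, let $z$ be the assignment chosen by the variable players. For a player of $\mathcal G_K$, an exit that agrees with $z$ costs at most $3\varepsilon W<p/\alpha$, an original strategy costs between $p$ and $q$, and any other exit costs at least $\varepsilon M>\alpha q$. She has one agreeing exit if $z$ satisfies $K$, and none otherwise.

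Consider an $\alpha$-PNE. If $z$ violated a clause $K$, all players of $\mathcal G_K$ would use original strategies, and these would form an $\alpha$-PNE of $\mathcal G$. So $z$ satisfies $\varphi$, and every player in $P$ takes her agreeing exit.

Conversely, for each satisfying $z$ this profile is an exact PNE. Every player in $P$ is on her cheapest strategy. Every variable player is alone on her resources and pays $|P|\varepsilon M$, the least she can pay in any profile.
\end{proof}

\begin{corollary}
Fix an integer $d\ge2$ and a real $1\le\alpha<\max\{\gamma(d),\alpha(d)\}$. For weighted congestion games of degree $d$, it is NP-hard to decide whether an $\alpha$-PNE exists, and \#P-hard to count the $\alpha$-PNE. The decision problem is NP-complete if $\alpha$ is polynomial-time computable.
\end{corollary}

\begin{proof}
Hardness follows from Theorems~\ref{th:main}, \ref{th:star} and~\ref{th:hardness}. For membership in NP, guess a profile and test every unilateral move. A move to cost zero is $\alpha$-improving exactly when the current cost is positive, and any other move is tested by comparing a rational ratio with $\alpha$.
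\end{proof}

\section{Discussion and Future Directions}

For games of degree $d$, the threshold above which $\alpha$-PNE always exist lies between $(1-o(1))\,d/\ln d$, by Theorem~\ref{th:main}, and $d$, by~\cite{CF19}. We leave the remaining logarithmic factor open. Optimizing $n$ in Theorem~\ref{th:main} cannot remove it: the proof needs both $n>\alpha$ and $(1+1/n)^d>\alpha$, which together give $\alpha\ln\alpha<d$.

A second question concerns size. Our trees have more than $n^L$ players, whereas the stars in Theorem~\ref{th:star} reach $\sqrt d/(2\ln d)$ with at most $d$ players. This does not affect the hardness result, where $d$ is fixed. Can a nearly linear bound be attained with a number of players polynomial in $d$?

\end{document}
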